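# A Short Convergence Proof for Tseng's Decomposition Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng's decomposition algorithm minimizes a continuously differentiable convex function, bounded below on a closed convex set, by line searches along directions obtained from variational inequalities. We derive all five of his primal convergence results, for the Jacobi and the essentially cyclic Gauss-Seidel versions, from one elementary lemma. Limit points are optimal whenever the approximating map is continuous and strictly monotone. The projection residual tends to zero if that map is strongly monotone and both it and the gradient are uniformly continuous. We also shorten the proof of his dual result for strongly convex costs with linear constraints. Here we add one hypothesis on the domain of the cost, which the original proof uses but the original statement omits. An example shows that the statement is false without it.

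KEY WORDS: convex programming, decomposition, line search, variational inequality.

## 1. Introduction

A convex program often splits into small subproblems once its cost is replaced by a separable approximation, and a line search on the true cost then restores descent. Tseng [Tse89] gave a general algorithm of this kind, which contains the methods of Feijoo and Meyer [FeM88] and of Mangasarian and De Leone [MaD88]. His main result is that the algorithm converges. It is stated in five parts (Propositions 1, 1′, 2, 3 and 3′ of [Tse89]) and rests on two different arguments. The first bounds the subproblem solutions and extracts a convergent subsequence of them. The second, needed when the iterates may have no limit point, bounds the stepsize from below and integrates a Hölder estimate.

Patriksson [Pat98] placed such methods in the wider framework of cost approximation. For approximations that are gradients, limit point theorems covering nonconvex costs are given in [RHL13], [BPR15], [YaP15] and [YPLO19]; the last of these needs only strictly convex approximations. A limit point argument usually controls the map from an iterate to its subproblem solution. This is done through closedness [Zan69], continuity [BPR15], or an assumption of boundedness [YaP15]. Such an argument gives no information about iterates that tend to infinity.

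In this paper we replace both of Tseng's arguments by one observation: *a direction of length at least ε lowers the cost by a fixed amount, so it can occur only finitely often.* The proof consists of two lines of inequalities. It needs no upper bound on the subproblem solutions, no limit of them, no continuity of the solution map, no estimate of the stepsize, and no integration. It gives all five results, under weaker hypotheses.

The devices themselves are classical. Cutting a long displacement down to a fixed length comes from the analysis of the nonlinear Gauss-Seidel method in [BeT89, §3.3.5] and also appears in [YPLO19]. Choosing a trial step from the modulus of continuity of the gradient is standard [OrR70, §14.2]. The projection estimate (2.6) is Tseng's. What we contribute is their combination into a single argument.

Tseng's dual result [Tse89, Proposition 4] is proved there with directional derivatives and two lemmas from [TsB87]. We observe instead that each primal iterate exactly solves a slightly perturbed problem, a viewpoint familiar from the theory of error bounds [LuT93]. We cannot prove this result under its literal hypotheses, because it is false under them. We prove it after adding, as Assumption C (c), an identity that the original proof uses. All references are to the 1989 report; we have not compared it with the journal version.

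The Jacobi and Gauss-Seidel algorithms are treated in §2 and §3, and the dual application in §4. The counterexample is in §5, and §6 gives two extensions.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, and cl, ri and aff denote closure, relative interior and affine hull. We write $[\cdot]_X^+$ for the projection onto $X$, omitting the subscript for the nonnegative orthant. A map $F$ is *strictly monotone* if $\langle F(y)-F(x),y-x\rangle>0$ whenever $y\ne x$. It is *strongly monotone* with modulus $(\alpha,\sigma)$, where $\alpha>0$ and $\sigma>1$, if this inner product is always at least $\alpha\|y-x\|^\sigma$.

## 2. The Jacobi-Type Algorithm

Let $X\subseteq\Re^n$ be nonempty, closed and convex. The problem is

$$\text{Minimize } f(x)\quad\text{subject to } x\in X. \tag{2.1}$$

**Assumption A:** On $X$, the function $f$ is convex, continuously differentiable and bounded below.

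A point $x\in X$ solves (2.1) if and only if it is a zero of the continuous map

$$\rho(x)=x-[x-\nabla f(x)]_X^+,$$

which we call the *residual*.

**NPPD Algorithm:**

*Iter. 0.* Take $x^1\in X$ and a continuous $W:X\times X\to\Re^n$ with every $W(\cdot,x)$ strictly monotone. Put $G(z,x)=W(z,x)-W(x,x)$.

*Iter. r.* Find $y^r\in X$ such that

$$\langle G(y^r,x^r)+\nabla f(x^r),\,z-y^r\rangle\ge0\qquad\forall\,z\in X. \tag{2.2}$$

With $d^r=y^r-x^r$, let $x^{r+1}$ minimize $f$ over the points $x^r+\theta d^r$ that lie in $X$.

[As in [Tse89], the results concern any infinite sequence generated in this way.]

We say that the *uniform case* holds if $\nabla f$ and $W$ are uniformly continuous and all the maps $W(\cdot,x)$ are strongly monotone with a common modulus. An infinite set $R$ of indices is *admissible* if $\{x^r\}_{r\in R}$ is bounded or the uniform case holds.

Taking $z=x^r$ in (2.2), and using the line search, we see that with $\kappa=1$,

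$$\langle G(y^r,x^r)+\nabla f(x^r),\,d^r\rangle\le0, \tag{2.3}$$

$$f(x^{r+1})\le f(x^r+\theta d^r)\qquad\forall\,\theta\in[0,\kappa]. \tag{2.4}$$

The key lemma uses only these two properties of the iterates.

**Lemma 1** Let Assumption A hold and let $W$ be as in Iter. 0. Suppose that $x^r,y^r\in X$ and $d^r=y^r-x^r$ satisfy (2.3) and (2.4) for all $r$, with a fixed $\kappa\in(0,1]$. Then $d^r\to0$ and $G(y^r,x^r)\to0$ along every admissible set $R$.

Proof: Fix $\varepsilon>0$. Let $Z$ be the set of pairs $(z,x)$ with $z\in X$, $x\in\mathrm{cl}\{x^r\mid r\in R\}$ and $\|z-x\|\le\varepsilon$. Either $Z$ is compact or the uniform case holds. In both cases we can choose $a>0$, and then $s\in(0,\kappa\varepsilon]$, so that on $Z$,

$$\begin{aligned}\|z-x\|=\varepsilon\ &\Rightarrow\ \langle G(z,x),z-x\rangle\ge2a\varepsilon,\\ \|z-x\|\le s\ &\Rightarrow\ \|\nabla f(z)-\nabla f(x)\|\le a.\end{aligned} \tag{2.5}$$

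Suppose that $r\in R$ and $\|d^r\|\ge\varepsilon$. Write $x=x^r$ and $e=d^r/\|d^r\|$, so that $x+\varepsilon e$ lies between $x$ and $y^r$. By (2.3), monotonicity and (2.5),

$$-\langle\nabla f(x),e\rangle\ \ge\ \langle G(y^r,x),e\rangle\ \ge\ \langle G(x+\varepsilon e,x),e\rangle\ \ge\ 2a.$$

Hence, by (2.4), convexity and (2.5),

$$f(x^r)-f(x^{r+1})\ \ge\ f(x)-f(x+se)\ \ge\ -s\langle\nabla f(x+se),e\rangle\ \ge\ sa.$$

Since $f(x^r)$ is nonincreasing and bounded below, there are only finitely many such $r$. Thus $d^r\to0$ along $R$. The second claim follows because $G$ is uniformly continuous on $Z$ and $G(x,x)=0$. Q.E.D.

**Proposition 1** Let Assumption A hold and let $\{x^r\}$ be generated by the NPPD algorithm. Then every limit point of $\{x^r\}$ solves (2.1). In the uniform case, $\rho(x^r)\to0$.

Proof: Condition (2.2) says that $y^r=[y^r-G(y^r,x^r)-\nabla f(x^r)]_X^+$. Projection is nonexpansive, so

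$$\|\rho(x^r)\|\ \le\ \|d^r\|+\|y^r-[x^r-\nabla f(x^r)]_X^+\|\ \le\ 2\|d^r\|+\|G(y^r,x^r)\|. \tag{2.6}$$

By Lemma 1, $\rho(x^r)\to0$ along every admissible set. The indices of a convergent subsequence form such a set, so $\rho$ vanishes at the limit. In the uniform case the set of all indices is admissible. Q.E.D.

This contains Propositions 1, 1′ and 2 of [Tse89]. The first assertion needs neither strong monotonicity nor boundedness of $X$. In the second, uniform continuity of $\nabla f$ replaces the Hölder condition used there.

## 3. The Gauss-Seidel Algorithm

We now suppose that the constraints split into blocks.

**Assumption B:** $X=X_1\times\dots\times X_m$, with each $X_i\subseteq\Re^{n_i}$ closed and convex.

A subscript $i$ denotes the $i$th block of a vector or of a map.

**GS-NPPD Algorithm:**

*Iter. 0.* Take $x^1\in X$, $\bar\theta\in(0,\infty)$, and continuous maps $W_i:X_i\times X\to\Re^{n_i}$ with every $W_i(\cdot,x)$ strictly monotone. Put $W(z,x)=(W_1(z_1,x),\dots,W_m(z_m,x))$ and define $G$ as before.

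*Iter. r.* Select a block $i=i(r)$. Find $y^r\in X$ that agrees with $x^r$ outside block $i$ and satisfies

$$\langle G_i(y^r,x^r)+\nabla_if(x^r),\,z_i-y_i^r\rangle\ge0\qquad\forall\,z_i\in X_i. \tag{3.1}$$

With $d^r=y^r-x^r$, let $x^{r+1}$ minimize $f$ over the points $x^r+\theta d^r\in X$ with $\theta\le\bar\theta$.

**Essentially Cyclic rule:** For some $T$, each block is selected at least once in any $T$ consecutive iterations.

The map $W$ is continuous, and strictly monotone in its first argument. If the $W_i$ are uniformly continuous, so is $W$. If they are strongly monotone with modulus $(\alpha,\sigma)$, then $W$ has modulus $(\alpha m^{-\sigma/2},\sigma)$.

**Proposition 2** Let Assumptions A and B hold and let $\{x^r\}$ be generated by the GS-NPPD algorithm under the Essentially Cyclic rule. Then every limit point of $\{x^r\}$ solves (2.1). In the uniform case, $\rho(x^r)\to0$.

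Proof: As before, it suffices to show that $\rho(x^r)\to0$ along any admissible set $R$. Conditions (2.3) and (2.4) hold with $\kappa=\min\{1,\bar\theta\}$. A nonzero $d^r$ is a descent direction by (2.3), so by convexity its stepsize is nonnegative. Hence $\|x^{r+1}-x^r\|\le\bar\theta\|d^r\|$.

Lemma 1 now gives $x^{r+1}-x^r\to0$ along $R$, so the shifted set $R+1$ is admissible too. Repeating this, we find that $R'=\bigcup_{0\le j<T}(R+j)$ is admissible and that $x^{r+j}-x^r\to0$ along $R$ for $0\le j<T$. By Lemma 1 and the estimate (2.6) applied within the selected block, $\rho_{i(k)}(x^k)\to0$ along $R'$.

Fix $i$. For each $r\in R$ choose $k\in\{r,\dots,r+T-1\}$ with $i(k)=i$. Then $\rho_i(x^k)\to0$ and $x^k-x^r\to0$. Since $R'$ is admissible, $\rho$ is uniformly continuous on the iterates indexed by $R'$. Therefore $\rho_i(x^r)\to0$ along $R$. Q.E.D.

This contains Propositions 3 and 3′ of [Tse89] and completes the proof of the main result.

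## 4. Dual Application

Given $\phi:\Re^p\to(-\infty,\infty]$, an $n\times p$ matrix $E$ and $b\in\Re^n$, consider

$$\text{Minimize }\phi(u)\quad\text{subject to } u\in U=\{u\mid Eu\ge b\}. \tag{4.1}$$

**Assumption C:**

(a) $\phi$ is closed, strongly convex, and continuous relative to $\mathrm{dom}(\phi)$.

(b) $\mathrm{dom}(\phi)=P\cap Q$, where $P$ and $Q$ are convex, $\mathrm{cl}(P)$ is polyhedral, and $P\cap\mathrm{ri}(Q)\cap U\neq\varnothing$.

(c) Each point of $\mathrm{dom}(\phi)$ has a neighborhood in which $\mathrm{dom}(\phi)$ and $\mathrm{cl}(P)\cap Q$ coincide.

Parts (a) and (b) are the hypotheses of [Tse89]. The identity in (c) is asserted there, just before equation (4.4), as a consequence of (a) and (b). It does not follow from them in general (see §5).

[It holds trivially if $P$ is closed. It also holds if $Q$ meets $\mathrm{ri}(P)$, and so whenever $Q$ has nonempty interior. Indeed, segments from a point of $Q\cap\mathrm{ri}(P)$ show that $\mathrm{cl}(P)\cap Q\subseteq\mathrm{cl}(\mathrm{dom}(\phi))$. Each $u\in\mathrm{dom}(\phi)$ has an open neighborhood $N$ with $\phi\le\phi(u)+1$ on $\mathrm{dom}(\phi)\cap N$. Closedness of $\phi$ extends this bound to $\mathrm{cl}(\mathrm{dom}(\phi))\cap N$.]

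We use strong convexity only through the following standard consequences. The function $\phi$ is strictly convex, and $\phi(u)/\|u\|\to\infty$ as $\|u\|\to\infty$. Its conjugate $\phi^*$ is finite and has a uniformly continuous gradient, with $v\in\partial\phi(\nabla\phi^*(v))$ for all $v$. In particular, (4.1) has a unique solution $\bar u$.

The dual problem is (2.1) with

$$X=\Re^n_+,\qquad f(x)=\phi^*(E^Tx)-\langle x,b\rangle. \tag{4.2}$$

On $X$ we have $f(x)\ge\langle x,E\bar u-b\rangle-\phi(\bar u)\ge-\phi(\bar u)$, so Assumption A holds. Moreover, $\nabla f$ is uniformly continuous.

We need Hoffman's bound on linear inequalities, and include its usual proof.

**Lemma 2** [Hof52] For each matrix $A$ there is a constant $c$ such that every point $w$ lies within distance $c\|[q-Aw]^+\|$ of $\{v\mid Av\ge q\}$, whenever this set is nonempty.

Proof: Let $v$ be the projection of $w$ onto the set, and assume $v\ne w$. By the Kuhn-Tucker conditions and Carathéodory's theorem, $v-w=A_I^T\mu$, where $\mu\ge0$ and the rows of $A_I$ are linearly independent and active at $v$. There are finitely many $I$, so $\|\mu\|\le c\|v-w\|$ with $c$ depending only on $A$. Then

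$$\|v-w\|^2=\langle\mu,q_I-A_Iw\rangle\le c\|v-w\|\,\|[q-Aw]^+\|.$$

Q.E.D.

**Proposition 3** Let Assumption C hold. Apply to (4.2) either the NPPD algorithm or the GS-NPPD algorithm under the Essentially Cyclic rule. Suppose that $W$ is uniformly continuous and the maps $W(\cdot,x)$ are strongly monotone with a common modulus. Then $u^r=\nabla\phi^*(E^Tx^r)$ converges to $\bar u$.

Proof: Since $\nabla f(x^r)=Eu^r-b$, the residual is the componentwise minimum

$$\rho^r=\min\{x^r,\,Eu^r-b\}.$$

It tends to zero by Propositions 1 and 2. Clearly $Eu^r\ge b+\rho^r$. The vector $x^r-\rho^r$ is nonnegative, and is positive only in components where this inequality is tight. So any $v$ with $Ev\ge b+\rho^r$ satisfies $\langle x^r-\rho^r,E(v-u^r)\rangle\ge0$. As $E^Tx^r\in\partial\phi(u^r)$, we obtain

$$Ev\ge b+\rho^r\quad\Rightarrow\quad\phi(u^r)\le\phi(v)+\langle E^T\rho^r,u^r-v\rangle. \tag{4.3}$$

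Fix any $w\in P\cap\mathrm{ri}(Q)\cap U$. The polyhedron

$$\{v\in\mathrm{cl}(P)\cap\mathrm{aff}(Q)\mid Ev\ge b+\rho^r\}$$

contains $u^r$, and $w$ violates its constraints by at most $\|\rho^r\|$. By Lemma 2 it contains a point $v^r$ with $v^r\to w$. For large $r$ we have $v^r\in Q$, because $w\in\mathrm{ri}(Q)$, and then $v^r\in\mathrm{dom}(\phi)$ by (c). Thus $\phi(v^r)\to\phi(w)$, and (4.3) gives

$$\phi(u^r)\le\phi(w)+o(1)\,(1+\|u^r\|).$$

The growth of $\phi$ forces $\{u^r\}$ to be bounded. Each limit point $u^\infty$ lies in $U$ and, since $\phi$ is closed, satisfies $\phi(u^\infty)\le\phi(w)$.

For $0<t\le1$, the point $(1-t)\bar u+tw$ also lies in $P\cap\mathrm{ri}(Q)\cap U$ [Roc70, Theorem 6.1], so it may replace $w$. Hence $\phi(u^\infty)\le(1-t)\phi(\bar u)+t\phi(w)$. Letting $t\downarrow0$ shows that $u^\infty=\bar u$. Q.E.D.

## 5. An Example

We show that Proposition 3 fails if Assumption C (c) is dropped. Nothing above depends on this section. The underlying phenomenon is well known: gradients of a convex function can tend to zero along a sequence that is not minimizing (see [AuC89]). We arrange for the NPPD algorithm to generate such a sequence.

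Write $u=(M,t)$, where $M$ is a symmetric $2\times2$ matrix, with the Frobenius norm, and $t\in\Re$. Let $\phi(u)=\|M\|^2/2$ if $M$ is positive semidefinite and $t=0$, and let $\phi(u)=\infty$ otherwise. Take

$$P=\{t>0\}\cup\mathrm{dom}(\phi),\qquad Q=\{t=0\},\qquad Eu=(2M_{12},-2M_{11}),\qquad b=0.$$

Then $P$ is convex, its closure is a half-space, Assumption C (a) and (b) hold, and $\bar u=0$.

The matrix part of $E^Tx$ is $\begin{pmatrix}-2x_2&x_1\\x_1&0\end{pmatrix}$, with eigenvalues $-x_2\pm\|x\|$. The matrix part of $\nabla\phi^*(E^Tx)$ is its projection onto the semidefinite cone. Thus, with $\lambda(x)=\|x\|-x_2\ge0$,

$$\|\nabla\phi^*(E^Tx)\|=\lambda(x),\qquad f(x)=\lambda(x)^2/2.$$

For $r\ge1$ define

$$\lambda_r=\prod_{k=1}^r\frac{k^2}{k^2+1},\qquad x^r=\lambda_r\Big(r,\ \frac{r^2-1}{2}\Big)\in\Re^2_+.$$

The numbers $\lambda_r$ decrease strictly to a positive limit. Direct computation gives

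$$\lambda(x^r)=\lambda_r,\qquad g^r:=\nabla f(x^r)=\frac{2\lambda_r}{r^2+1}(r,-1)\to0,\qquad\langle g^{r+1},x^{r+1}-x^r\rangle=0.$$

Hence $x^{r+1}$ minimizes $f$ on the line through $x^r$ and $x^{r+1}$. It is the only minimizer, because this line misses the origin and $\lambda$ is therefore strictly convex on it. Also $\langle g^r,x^{r+1}-x^r\rangle<0$, since $f(x^{r+1})<f(x^r)$.

It remains to construct $W$. Let $d^r=t_r(x^{r+1}-x^r)$, with $t_r\in(0,1]$ so small that $h^r=-g^r-d^r$ satisfies $\langle h^r,d^r\rangle>0$. Then $\|h^r\|\le\|h^r+d^r\|=\|g^r\|\to0$. The points $x^r$ are distinct and tend to infinity, so there are continuous functions $\psi_r:\Re^2\to[0,1]$ with disjoint compact supports and $\psi_r(x^r)=1$. With $\chi(\tau)=\min\{1,\max\{0,\tau\}\}$, put

$$W(y,x)=y+\sum_{r\ge1}\psi_r(x)\,\chi\!\left(\frac{\langle h^r,y-x^r\rangle}{\langle h^r,d^r\rangle}\right)h^r.$$

Each term of the series is uniformly continuous and is monotone in $y$. The series converges uniformly, because the supports are disjoint and $h^r\to0$. So $W$ is uniformly continuous, and every $W(\cdot,x)$ is strongly monotone with modulus $(1,2)$.

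Finally, $G(x^r+d^r,x^r)=d^r+h^r=-g^r$, so $y^r=x^r+d^r$ solves (2.2). The NPPD algorithm started at $x^1$ therefore generates $\{x^r\}$. Yet $\|u^r-\bar u\|=\lambda_r$ does not tend to zero.

## 6. Extensions

Proposition 1 also holds for the inexact line search suggested in [Tse89]. For a fixed $\beta\in(0,1)$, this rule accepts any feasible $\theta>0$ with

$$\beta\langle\nabla f(x^r),d^r\rangle\le\langle\nabla f(x^r+\theta d^r),d^r\rangle\le0,$$

and takes the largest feasible $\theta$ if there is none. In either case $f$ is nonincreasing along the step. In (2.5), choose $s$ so that the gradient varies by at most $(1-\beta)a$. The slope of $f$ along $e$ then stays strictly below $\beta\langle\nabla f(x),e\rangle$ up to distance $s$, so the step has length at least $s$. Thus $f(x^{r+1})\le f(x+se)$. This inequality and the monotonicity of $f(x^r)$ are all that Lemma 1 takes from (2.4).

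Convexity of $f$ enters Lemma 1 only through the bound on $f(x)-f(x+se)$, and the mean value theorem gives the same bound $sa$ without it. With exact line searches, restricted to $\theta\ge0$, Propositions 1 and 2 therefore hold for nonconvex $f$ as well, with "solves (2.1)" replaced by "is a zero of $\rho$."

## References

[AuC89] Auslender, A.A. and Crouzeix, J.P., "Well Behaved Asymptotical Convex Functions," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 6 (1989), 101-121.

[BeT89] Bertsekas, D.P. and Tsitsiklis, J.N., *Parallel and Distributed Computation: Numerical Methods*, Prentice-Hall (1989).

[BPR15] Bonettini, S., Prato, M. and Rebegoldi, S., "A Cyclic Block Coordinate Descent Method with Generalized Gradient Projections," arXiv:1502.06737 (2015).

[FeM88] Feijoo, B. and Meyer, R.R., "Piecewise-Linear Approximation Methods for Nonseparable Convex Programming," *Management Science*, 34 (1988), 411-419.

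[Hof52] Hoffman, A.J., "On Approximate Solutions of Systems of Linear Inequalities," *J. Res. Nat. Bur. Standards*, 49 (1952), 263-265.

[LuT93] Luo, Z.-Q. and Tseng, P., "Error Bounds and Convergence Analysis of Feasible Descent Methods: A General Approach," *Annals of Operations Research*, 46-47 (1993), 157-178.

[MaD88] Mangasarian, O.L. and De Leone, R., "Parallel Gradient Projection Successive Overrelaxation for Symmetric Linear Complementarity Problems," *Annals of Operations Research*, 14 (1988), 41-59.

[OrR70] Ortega, J.M. and Rheinboldt, W.C., *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press (1970).

[Pat98] Patriksson, M., "Cost Approximation: A Unified Framework of Descent Algorithms for Nonlinear Programs," *SIAM J. Optimization*, 8 (1998), 561-582.

[RHL13] Razaviyayn, M., Hong, M. and Luo, Z.-Q., "A Unified Convergence Analysis of Block Successive Minimization Methods for Nonsmooth Optimization," *SIAM J. Optimization*, 23 (2013), 1126-1153.

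[Roc70] Rockafellar, R.T., *Convex Analysis*, Princeton University Press (1970).

[Tse89] Tseng, P., "A Decomposition Algorithm for Convex Differentiable Minimization," LIDS Report P-1859, M.I.T. (March 1989); journal version in *J. Optimization Theory and Applications* (1991), doi:10.1007/BF00940507.

[TsB87] Tseng, P. and Bertsekas, D.P., "Relaxation Methods for Problems with Strictly Convex Costs and Linear Inequality Constraints," LIDS Report P-1717, M.I.T. (November 1987).

[YaP15] Yang, Y. and Pesavento, M., "A Unified Successive Pseudo-Convex Approximation Framework," arXiv:1506.04972 (2015).

[YPLO19] Yang, Y., Pesavento, M., Luo, Z.-Q. and Ottersten, B., "Inexact Block Coordinate Descent Algorithms for Nonsmooth Nonconvex Optimization," arXiv:1905.04211 (2019).

[Zan69] Zangwill, W.I., *Nonlinear Programming*, Prentice-Hall (1969).
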